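\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Dom}{\mathcal{D}}
\newcommand{\ud}{\mathrm{d}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Polynomial stability of a star-shaped network]{A short proof of polynomial stability for a class of star-shaped networks with degenerate Kelvin--Voigt damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a star of strings with one elastic edge. The other edges carry Kelvin--Voigt damping, with coefficients that vary regularly, with index less than one, and are $O(x^\alpha)$ at the node, where $0<\alpha<1$. We give a short proof of the decay rate $t^{-(2-\alpha)/(1-\alpha)}$ stated by Hassine. The key step compares the stress with an affine function near the node. The original proof tacitly uses that the coefficients have no other zero, and we show that the statement is false if other zeros are left unrestricted. Our proof covers coefficients with no other zero. More generally, it applies when each damped edge splits into finitely many intervals on which the coefficient either has an integrable reciprocal or is monotone, Lipschitz and not identically zero.
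\end{abstract}

\subjclass[2010]{35B35, 35B40, 93D20}
\keywords{Network of strings, Kelvin--Voigt damping, degenerate coefficient, resolvent estimate}

\maketitle
\tableofcontents

\section{Introduction}

Let $N\ge1$, and let $N+1$ strings of lengths $\ell_0,\dots,\ell_N$ be joined at $x=0$ and clamped at their other ends. The string of index $0$ is elastic, and we put $d_0=0$. The others have Kelvin--Voigt coefficients $d_j\ge0$. With dots for time derivatives and primes for space derivatives, the displacements satisfy, for $t>0$ and $j=0,\dots,N$,
\begin{equation}\label{system}
\left\{
\begin{array}{l}
\ddot u_j-(u_j'+d_j\dot u_j')'=0\quad\text{in }(0,\ell_j),\\[2pt]
u_j(\ell_j,t)=0,\qquad u_0(0,t)=\dots=u_N(0,t),\\[2pt]
\sum_{j=0}^N(u_j'+d_j\dot u_j')(0,t)=0,\\[2pt]
u_j(\cdot,0)=u_j^0,\qquad \dot u_j(\cdot,0)=u_j^1.
\end{array}\right.
\end{equation}
We regard a family such as $u=(u_j)$ or $d=(d_j)$ as one function on the disjoint union $\Gamma$ of the edges, so that $\int_\Gamma=\sum_j\int_0^{\ell_j}$. The energy and its derivative are
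$$
E(t)=\frac12\int_\Gamma\big(|\dot u|^2+|u'|^2\big),\qquad \dot E(t)=-\int_\Gamma d\,|\dot u'|^2 .
$$
How fast $E$ decays depends on the regularity of $d$ as well as on its support.

In higher dimensions, Liu and Rao \cite{KLR} obtained exponential decay for suitably regular damping near the whole boundary. Logarithmic and polynomial rates for rough coefficients are proved in \cite{AHR,Burq}.

On an interval ($N=1$), a jump of the coefficient destroys exponential stability \cite{CLL}. For a step function the rate is $t^{-2}$ \cite{ZLR}, and this is optimal \cite{Alves}. Sufficiently regular transitions restore exponential stability \cite{LL,Zhang}. For a coefficient behaving like $x^\alpha$ with $0<\alpha<1$, Liu and Zhang \cite{LZ} obtained decay of order $1/(1-\alpha)$.

On networks, Ammari, Liu and Shel \cite{ALS} treated trees whose coefficients are smooth on each edge. Hassine \cite{H} introduced \eqref{system} with degenerate coefficients and stated the order $(2-\alpha)/(1-\alpha)$. Han, Liu and Zhang \cite{HLZ} later proved this order for $N=1$ and $d_1=x^\alpha$. Theirs is the simplest earlier argument we know. Our purpose is to give a simpler one that applies to the network and to general coefficients.

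The hypotheses of \cite[Theorem 1.1]{H} are that, for $j=1,\dots,N$, the function $d_j$ belongs to $\mathcal C([0,\ell_j])\cap\mathcal C^1((0,\ell_j))$ and satisfies the following conditions.
\begin{itemize}
\item[(A1)] $d_j$ is bounded and $\supp d_j$ contains an interval of positive length.
\item[(A2)] $d_j(x)/x^{\alpha_j}\to\kappa_j$ as $x\to0^+$, for some $\alpha_j\in(0,1)$ and $\kappa_j\ge0$.
\item[(A3)] $xd_j'(x)/d_j(x)\to\eta_j$ as $x\to0^+$, for some $\eta_j\in[0,1)$. In particular, $d_j(x)>0$ for small $x>0$.
\end{itemize}
These conditions do not restrict the zeros of $d_j$ away from the node, and by Theorem \ref{counter} below they do not suffice. The proof in \cite{H} uses more. Near the end of its Section 4, the minimum of $d_j$ over $(\xi,\ell_j)$ is bounded below by $d_j(\xi)$ for points $\xi$ tending to $0$, which forces $d_j>0$ on $(0,\ell_j]$. We replace this tacit assumption by a weaker one.
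\begin{itemize}
\item[(A4)] $[0,\ell_j]$ is a finite union of closed intervals $J$, on each of which either
\begin{itemize}
\item[(a)] $1/d_j$ is integrable, or
\item[(b)] $d_j$ is monotone, Lipschitz and not identically zero.
\end{itemize}
\end{itemize}

\begin{rem}
If $d_j$ is continuous, positive on $(0,\ell_j]$ and satisfies (A3), then (a) holds on the whole edge, by \eqref{reg} below. Case (b) is needed only for coefficients outside the reach of the earlier proofs. It admits local damping such as $x^\alpha(b-x)_+^2$ with $0<b<\ell_j$. Condition (A4) also holds for the examples $x^{\alpha}|\ln x|^\beta$, $\beta>0$, of \cite[Remark 1.1]{H}, even when the edge contains the zero $x=1$.
\end{rem}

We work in the complex Hilbert space $\HH=V\times L^2(\Gamma)$, where
$$
V=\Big\{u\in\prod_{j=0}^NH^1(0,\ell_j):\ u_j(\ell_j)=0\text{ for all }j,\ \ u_0(0)=\dots=u_N(0)\Big\}
$$
and $\|(u,v)\|^2=\int_\Gamma(|u'|^2+|v|^2)$. In terms of the stress $T=u'+dv'$, system \eqref{system} reads $\dot U=\A U$, $U(0)=U^0$, with
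$$
\A(u,v)=(v,T'),\qquad
\Dom(\A)=\Big\{(u,v)\in V\times V:\ T\in\prod_{j=0}^NH^1(0,\ell_j),\ \ \sum_{j=0}^NT_j(0)=0\Big\}.
$$

\begin{thm}\label{main}
Let the nonnegative functions $d_j\in\mathcal C([0,\ell_j])\cap\mathcal C^1((0,\ell_j))$, $j=1,\dots,N$, satisfy {\rm(A1)--(A3)}. Assume also {\rm(A4)}, which is automatic if $d_j>0$ on $(0,\ell_j]$. Put $\alpha=\min_j\alpha_j$. Then for each integer $k\ge1$ there is $C_k>0$ such that
$$
\|e^{t\A}U^0\|\le \frac{C_k}{(1+t)^{\frac{2-\alpha}{1-\alpha}k}}\,\|U^0\|_{\Dom(\A^k)}\qquad\text{for all }U^0\in\Dom(\A^k),\ t\ge0 .
$$
\end{thm}

We do not claim that (A4) is necessary, but it cannot simply be omitted.

\begin{thm}\label{counter}
Let $N$, the lengths $\ell_j$ and $\alpha\in(0,1)$ be given. There are $d_j\in\mathcal C([0,\ell_j])\cap\mathcal C^\infty((0,\ell_j))$, $j=1,\dots,N$, positive on $(0,\ell_j)$ and equal to $x^\alpha$ near $0$, for which no estimate
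\begin{equation}\label{toofast}
\|e^{t\A}U^0\|\le C(1+t)^{-s}\|U^0\|_{\Dom(\A)}\qquad\text{for all }U^0\in\Dom(\A),\ t\ge0,
\end{equation}
holds with $s>2$. Since $\frac{2-\alpha}{1-\alpha}>2$, Theorem \ref{main} is false without {\rm(A4)}.
\end{thm}

\begin{rem}
The difficulty in Theorem \ref{main} is to bound the stress at the node. In \cite{H} this takes two Hardy inequalities, the diagonalization of a differential system with variable coefficients, and estimates of its complex phases. In \cite{HLZ} it takes a weighted Hardy inequality, the multiplier $x^{2-\alpha}\bar v$ and an interpolation estimate. Here it follows from the fact that the $L^1$ norm of an affine function controls its two coefficients (Lemma \ref{local}(i)). The resulting estimate holds at every nonzero frequency, so the separate spectral analysis of \cite[Section 3]{H} is not needed either.
\end{rem}

\begin{rem}
Several ingredients are borrowed. The reduction to the stress at the node and the length scale $\lambda^{-1/(2-\alpha)}$ at frequency $\lambda$ appear in \cite{H,HLZ}, which build on \cite{LZ}. The Cauchy--Schwarz inequality with weight $1/d$ is used in \cite[Lemma 3.1]{HLZ} and, for more general coefficients, in \cite{RLZ}. Comparison with an affine function is the classical way to prove Landau's inequality between derivatives. The Riemann invariants $T\pm v$ and the equipartition of energy are standard. Theorem \ref{counter} adapts the known obstruction caused by a jump \cite{CLL,Alves}.
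\end{rem}

Section \ref{WP} constructs the semigroup. Section \ref{PS} proves Theorem \ref{main}. Section \ref{CE}, which is independent of Section \ref{PS}, proves Theorem \ref{counter}.

\section{Well-posedness}\label{WP}

We include the standard argument for completeness.

\begin{prop}\label{wp}
If $d$ is bounded and nonnegative, then $\A$ generates a $C_0$-semigroup of contractions on $\HH$, and $0\in\rho(\A)$.
\end{prop}

\begin{proof}
Let $T,g\in L^2(\Gamma)$. Integration by parts shows that the two conditions $T'=g$ and $\sum_jT_j(0)=0$ together are equivalent to
\begin{equation}\label{green}
\int_\Gamma T\bar\varphi'=-\int_\Gamma g\bar\varphi\qquad\text{for all }\varphi\in V.
\end{equation}
For $U=(u,v)\in\Dom(\A)$, the choice $\varphi=v$ gives
\begin{equation}\label{diss}
\re\langle\A U,U\rangle=-\int_\Gamma d\,|v'|^2\le0 .
\end{equation}
The equation $\A(u,v)=(f,g)$ means that $v=f$ and that \eqref{green} holds with $T=u'+df'$. By the Riesz theorem it has a unique solution, which depends continuously on $(f,g)\in\HH$. Thus $\rho(\A)$ contains $0$, and hence all small positive numbers. The Lumer--Phillips theorem \cite[Theorems 1.4.3 and 1.4.6]{Pazy} applies.
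\end{proof}

\section{Strong and polynomial stability}\label{PS}

We pass from the resolvent to the semigroup by the theorem of Borichev and Tomilov.

\begin{prop}[{\cite[Theorem 2.4]{BT}}]\label{bt}
Let $B$ generate a bounded $C_0$-semigroup on a Hilbert space, and let $\gamma>0$. If $i\R\subset\rho(B)$ and $\|(i\lambda-B)^{-1}\|=O(|\lambda|^\gamma)$ as $|\lambda|\to\infty$, then $\|e^{tB}B^{-1}\|=O(t^{-1/\gamma})$ as $t\to\infty$.
\end{prop}

Assume the hypotheses of Theorem \ref{main}, put $\gamma=\frac{1-\alpha}{2-\alpha}$, and fix any $\varepsilon>0$. We write $X\lesssim Y$ if $X\le CY$, where $C$ depends only on $\varepsilon$, the lengths and the coefficients. We shall prove that
\begin{equation}\label{goal}
\|U\|\lesssim|\lambda|^\gamma\|(i\lambda-\A)U\|\qquad\text{for }U\in\Dom(\A),\ \lambda\in\R,\ |\lambda|\ge\varepsilon .
\end{equation}
By complex conjugation we may take $\lambda\ge\varepsilon$. Write $U=(u,v)$ and $(i\lambda-\A)U=F=(f,g)$, that is,
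\begin{equation}\label{eq}
v=i\lambda u-f,\qquad T'=i\lambda v-g,\qquad T=u'+dv'.
\end{equation}
Set
$$
D(I)=\Big(\int_Id\,|v'|^2\Big)^{1/2},\qquad M=D(\Gamma)+\|F\|,\qquad w=|T+v|+|T-v|.
$$
Then $|T|+|v|\le w\le2(|T|+|v|)$, and \eqref{diss} gives
\begin{equation}\label{M}
M^2\le2\|U\|\|F\|+2\|F\|^2 .
\end{equation}

\begin{lem}\label{local}
Let $I=[x,x+h]$ be contained in an edge.
\begin{itemize}
\item[(i)] If $1/d\in L^1(I)$ and $\lambda h\gtrsim1$, then
$$
w(x)^2\lesssim\Big(\lambda^2h^2\int_I\frac1d+\frac1{h^2}\int_Id\Big)D(I)^2+\|F\|^2 .
$$
\item[(ii)] In all cases,
$$
\max_Iw-\min_Iw\lesssim\lambda\Big(\int_Id\Big)^{1/2}D(I)+\|F\| .
$$
\end{itemize}
\end{lem}

\begin{proof}
(i) Since $T'=i\lambda v-g$, the stress differs on $I$ from the affine function
$$
y\mapsto T(x)+i\lambda v(x)(y-x)
$$
by at most $\lambda h\int_I|v'|+\int_I|g|$. The norms $|a|+|b|$ and $\int_0^1|a+bs|\,\ud s$ on $\mathbb C^2$ are equivalent, so
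$$
|T(x)|+\lambda h|v(x)|\lesssim\frac1h\int_I|T|+\lambda h\int_I|v'|+\int_I|g| .
$$
By \eqref{eq}, $|T|\le d|v'|+(|v'|+|f'|)/\lambda$. As $\lambda h\gtrsim1$, we obtain
$$
w(x)\lesssim\lambda h\int_I|v'|+\frac1h\int_Id|v'|+\|F\| .
$$
Now apply the Cauchy--Schwarz inequality to both integrals.

(ii) By \eqref{eq}, $(T\pm v)'=\pm i\lambda(T\pm v)-g\mp(i\lambda dv'+f')$. Hence the derivative of $y\mapsto e^{\mp i\lambda y}(T\pm v)(y)$ has modulus at most $\lambda d|v'|+|f'|+|g|$. Integrate and use the Cauchy--Schwarz inequality.
\end{proof}

At the node we choose $h$ so that the two terms in (i) balance.

\begin{lem}\label{node}
We have $w_j(0)\lesssim\lambda^{\gamma/2}M$ for $j=0,\dots,N$.
\end{lem}

\begin{proof}
Since $v_0(0)=v_1(0)$ and $T_0(0)=-\sum_{j\ge1}T_j(0)$, it suffices to treat $j\ge1$. Write $d$ for $d_j$ and fix $\theta\in(\eta_j,1)$. By (A2) and (A3), we have $0<d(x)\lesssim x^\alpha$ and $|(\ln d)'(x)|\le\theta/x$ on some interval $(0,h_0]$. Therefore, for $0<x\le h\le h_0$,
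\begin{equation}\label{reg}
d(x)^{\pm1}\le\Big(\frac hx\Big)^\theta d(h)^{\pm1},\qquad\text{and so}\qquad\int_0^hd^{\pm1}\le\frac{h\,d(h)^{\pm1}}{1-\theta}.
\end{equation}
In particular $d(h)\gtrsim h^\theta$, so $h^2/d(h)\to0$ as $h\to0$. By continuity there is $h\in(0,h_0]$ with
$$
\lambda h^2=c\,d(h),\qquad\text{where }c=\varepsilon h_0^2/d(h_0).
$$
From $h\lesssim d(h)\lesssim h^\alpha$ we get $\lambda h\gtrsim1$ and $\lambda h^{2-\alpha}\lesssim1$. The latter says that $\lambda h\lesssim\lambda^\gamma$. Lemma \ref{local}(i) on $[0,h]$ and \eqref{reg} now give
\[
w_j(0)^2\lesssim\Big(\frac{\lambda^2h^3}{d(h)}+\frac{d(h)}h+1\Big)M^2\lesssim\lambda h\,M^2\lesssim\lambda^\gamma M^2.\qedhere
\]
\end{proof}

Apply Lemma \ref{local}(ii) on each whole edge. Since $d_0=0$ and $d$ is bounded, Lemma \ref{node} yields
\begin{equation}\label{sup}
|u_0'|\le w_0\lesssim\lambda^{\gamma/2}M\quad\text{on }[0,\ell_0],\qquad\qquad |T|\le w\lesssim\lambda M\quad\text{on }\Gamma .
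\end{equation}
It remains to estimate $u'$ on the damped edges. For coefficients that are positive away from the node, only case (a) of the next proof is needed.

\begin{lem}\label{damped}
For each interval $J$ in {\rm(A4)} we have $\int_J|u'|^2\lesssim M^2$.
\end{lem}

\begin{proof}
\emph{Case} (a). Since $1/d\in L^1(J)$, we have $\lambda\int_J|u'|\le\int_J(|v'|+|f'|)\lesssim M$. Expanding $|T-u'|^2=d^2|v'|^2$ gives $|u'|^2\le2|T||u'|+d^2|v'|^2$. Integrate this over $J$ and use $|T|\lesssim\lambda M$.

\emph{Case} (b). A reflection of the variable replaces $T$ by $-T$ and preserves \eqref{eq} and $w$. So we may use a coordinate in which $J=[0,L]$ and $d$ is nondecreasing. We may also assume $d(0)=0$, since otherwise case (a) applies. Fix $b\in(0,L)$ with $d(b)>0$. Put $h=\varepsilon(L-b)/\lambda$, and choose $r\in(0,b]$ with
\begin{equation}\label{r}
\lambda^2\int_0^rd=m,\qquad\text{where }m=\varepsilon^2\int_0^bd>0 .
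\end{equation}
Then $r+h\le L$. We have $L\,d(r)\ge\int_0^rd$ and $d(r)^2=2\int_0^rdd'\lesssim\int_0^rd$. Using the Lipschitz bound once more, we find
$$
\lambda^{-2}\lesssim d(r)\le d(r+h)\lesssim\lambda^{-1}.
$$
On $[r,L]$ the lower bound gives $|u'|\le(|v'|+|f'|)/\lambda\lesssim d^{1/2}|v'|+|f'|$, so $\int_r^L|u'|^2\lesssim M^2$.

For $x\in[0,r]$ we have $d(x)\le d\lesssim\lambda^{-1}$ on $[x,x+h]$, and $\lambda h$ is a constant. Hence Lemma \ref{local}(i) gives
$$
\lambda^2d(x)\,w(x)^2\lesssim\lambda\,D([x,x+h])^2+\lambda^2d(x)\|F\|^2
$$
when $d(x)>0$, and this is trivial when $d(x)=0$. Integrate over $[0,r]$. By \eqref{r} and Fubini's theorem,
$$
m\min_{[0,r]}w^2\lesssim\lambda h\,D(J)^2+m\|F\|^2\lesssim M^2.
$$
Lemma \ref{local}(ii) and \eqref{r} then give $w\lesssim M$ on all of $[0,r]$. As $|u'|\le w+d|v'|$, we conclude that $\int_0^r|u'|^2\lesssim M^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
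By \eqref{sup} and Lemma \ref{damped}, $\|u'\|_{L^2(\Gamma)}\lesssim\lambda^{\gamma/2}M$. By \eqref{eq} and integration by parts as in \eqref{green},
$$
\int_\Gamma|v|^2=\int_\Gamma v\,\overline{(i\lambda u-f)}=\int_\Gamma\big(T\bar u'-g\bar u-v\bar f\,\big).
$$
With the Poincar\'e and Young inequalities, this gives $\|v\|_{L^2(\Gamma)}\lesssim\|u'\|_{L^2(\Gamma)}+M$. Hence, by \eqref{M},
$$
\|U\|^2\lesssim\lambda^\gamma M^2\lesssim\lambda^\gamma\|U\|\|F\|+\lambda^\gamma\|F\|^2 ,
$$
and Young's inequality proves \eqref{goal}.

The spectrum of $\A$ lies in the closed left half-plane. A spectral point on $i\R$ would therefore be a boundary point of the spectrum, and so an approximate eigenvalue. This is impossible, because $0\in\rho(\A)$ and \eqref{goal} holds for every $\varepsilon>0$. Thus $i\R\subset\rho(\A)$. Proposition \ref{bt} and \eqref{goal} give $\|e^{t\A}\A^{-1}\|\le C(1+t)^{-1/\gamma}$ for $t\ge0$. The theorem follows from the identity
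\[
e^{t\A}U^0=\big(e^{(t/k)\A}\A^{-1}\big)^k\A^kU^0.\qedhere
\]
\end{proof}

Under the same hypotheses, strong stability follows at once. The semigroup is contractive and $\Dom(\A)$ is dense, so $e^{t\A}U^0\to0$ for every $U^0\in\HH$.

\section{Failure of the decay rate without (A4)}\label{CE}

An elastic segment between two jumps of the coefficient traps waves of high frequency. We place smoothed copies of this configuration along one edge, accumulating at its clamped end.

\begin{lem}\label{trap}
Let $J\subset(0,\ell_1)$ be a closed interval of positive length, and let $n\ge1$. There are $\lambda\ge n$ and a smooth function $q:J\to(0,1/n]$ with the following property. Whenever $d$ is bounded and nonnegative and $d_1=q$ on $J$, some $U\in\Dom(\A)$ satisfies
\begin{equation}\label{quasi}
\|(i\lambda-\A)U\|<\lambda^{-\frac12+\frac1n}\|U\| .
\end{equation}
\end{lem}

\begin{proof}
Translate the variable so that $J=[-2a,2a]$, and put $\delta=1/n$. Take $\lambda$ with $\lambda a\in\frac\pi2+2\pi\mathbb N$, and define $\mu$ by
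$$
\mu^2=-\frac{\lambda^2}{1+i\lambda\delta},\qquad\re\mu>0 .
$$
Then $\mu\sim e^{i\pi/4}(\lambda/\delta)^{1/2}$ as $\lambda\to\infty$. Fix a smooth function $\chi$ equal to $1$ near $a$ and to $0$ near $2a$. Let $T$ be the odd function on $J$ given by
$$
T(x)=\begin{cases}\sin\lambda x+\dfrac{\mu x}{\lambda a}\cos\lambda x,&0\le x\le a,\\[6pt]
\chi(x)\,e^{-\mu(x-a)},&a\le x\le2a.\end{cases}
$$
Both formulas give $T(a)=1$ and $T'(a)=-\mu$, so $T\in H^2(J)$.

For any bounded even function $q\ge0$ on $J$, set
$$
v=\frac{T'}{i\lambda},\qquad u(x)=\int_{-2a}^x(T-qv').
$$
The integrand is odd, so $u$, like $v$ and $T$, vanishes near both ends of $J$. Extend these functions by zero to $\Gamma$. If $d_1=q$ on $J$, then $U=(u,v)$ belongs to $\Dom(\A)$, its stress is $T$, and
$$
(i\lambda-\A)U=(f,0),\qquad f'=\frac i\lambda\big(\lambda^2T+(1+i\lambda q)T''\big).
$$

First take the step function $q=\delta\mathbf 1_{\{|x|>a\}}$. For $|x|<a$ we find $f'=-\frac{2i\mu}{\lambda a}\sin\lambda x=O(\lambda^{-1/2})$. For $|x|>a$ only the terms containing derivatives of $\chi$ remain, and they are exponentially small in $\sqrt\lambda$. Moreover $\|U\|^2\ge\int_{-a}^a|T|^2$, and this integral tends to $a$. Hence \eqref{quasi} holds for some large $\lambda\ge n$.

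Now fix this $\lambda$ and $T$. By dominated convergence, both sides of \eqref{quasi} are continuous under bounded almost everywhere convergence of $q$. The strict inequality therefore persists for a smooth even approximation of the step function with values in $(0,\delta]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{counter}]
Choose disjoint closed intervals $J_n\subset(\ell_1/2,\ell_1)$ of positive length, ordered from left to right and tending to $\ell_1$. Let $\lambda_n$ and $q_n$ be given by Lemma \ref{trap}. Since $0<q_n\le1/n$, we can interpolate across the gaps to obtain a smooth positive function $d_1$ on $(0,\ell_1)$ that equals $x^\alpha$ near $0$, equals $q_n$ on $J_n$, and tends to $0$ at $\ell_1$. Take $d_j=x^\alpha$ for $j\ge2$.

Let $U_n$ be unit vectors satisfying \eqref{quasi}, and put $F_n=(i\lambda_n-\A)U_n$. Then $\|U_n\|_{\Dom(\A)}=O(\lambda_n)$. The time derivative of $e^{-i\lambda_nt}e^{t\A}U_n$ has norm at most $\|F_n\|$, so
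$$
1\le\|e^{t\A}U_n\|+t\|F_n\|\qquad\text{for all }t\ge0.
$$
Suppose that \eqref{toofast} holds with $s>2$. Choose $\tau\in(1/s,1/2)$ and take $t=\lambda_n^\tau$. We obtain
$$
1\le C'\lambda_n^{1-s\tau}+\lambda_n^{\tau-\frac12+\frac1n},
$$
with $C'$ independent of $n$. The right-hand side tends to $0$, a contradiction.
\end{proof}

\end{document}
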